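\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Proj}{\operatorname{Proj}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{The optimal rate of convergence to the minimal norm solution of convex-concave saddle point problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tikhonov regularized primal-dual dynamics are designed to select the minimal norm solution of a convex-concave saddle point problem. We determine how fast a deterministic first-order method can approach this solution. Under a H\"older error bound of order $p\ge1$ with condition number $\kappa$, the optimal dimension-free relative error after $k$ oracle calls is of order $(\kappa/k)^{1/(2p-1)}$. It is attained by an inertial method that regularizes the two players differently. The method allows nonlinear coupling and nonsmooth terms, needs neither $p$ nor $\kappa$, and converges to the minimal norm solution even without an error bound. The matching lower bound already holds for smooth bilinear problems. For general monotone equations, no method improves on $(\kappa/k)^{1/(2p)}$. Under a linear error bound, the optimal rate is thus $1/k$ for saddle point problems, whereas monotone equations do not allow better than $1/\sqrt k$.
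\end{abstract}

\section{Introduction}

Saddle point problems arising from games, constrained optimization and inverse problems often have many solutions, and the one of minimal norm is the standard choice among them. We study the cost of computing it for
\begin{equation}\label{P}
\min_{x\in\R^n}\max_{y\in\R^m}\ \cL(x,y):=\psi_1(x)+H(x,y)-\psi_2(y).
\end{equation}
Here $H$ is convex-concave with an $M$-Lipschitz gradient, and $\psi_1,\psi_2$ are proper closed convex functions whose proximal maps are available. The basic special case is the smooth bilinear problem
\begin{equation}\label{BP}
\cL(x,y)=f(x)+\ip{Kx}{y}-g(y),
\end{equation}
where $K$ is linear and $f,g$ are convex with Lipschitz gradients. We write $\Omega\ne\emptyset$ for the set of saddle points, $z^*=(x^*,y^*)=\Proj_\Omega0$, and $R=\|z^*\|$.

For problem \eqref{BP}, Sun, He and Long \cite{SHL} add Tikhonov terms to the inertial dynamics of He, Hu and Fang \cite{HHF} and obtain
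\begin{equation}\label{dyn}
\begin{cases}
\ddot x+\frac{\alpha}{t^q}\dot x+\beta(t)\big(\nabla_x\cL(x,y+\frac{t^q}{\alpha-1}\dot y)+\epsilon(t)x\big)=0,\\[2pt]
\ddot y+\frac{\alpha}{t^q}\dot y-\beta(t)\big(\nabla_y\cL(x+\frac{t^q}{\alpha-1}\dot x,y)-\epsilon(t)y\big)=0,
\end{cases}
\end{equation}
where $\epsilon(t)$ decays like a power of $t$. When $\beta\epsilon$ vanishes quickly, they prove fast decay of the primal-dual gap. When it vanishes slowly, they prove $\liminf_{t\to\infty}\|(x(t),y(t))-z^*\|=0$. Convergence of the whole trajectory has since been established for related systems \cite{ZZ}. Li and Xiao \cite{LX} obtain it together with fast gap and residual rates, for nonlinear coupling and also for an inexact implicit algorithm. Anchored extragradient methods combine selection and fast residual decay in explicit form \cite{BC}.

These results do not say how quickly $z^*$ itself can be approached. Rates in continuous time can be changed by time scaling, so the question has to be posed in terms of oracle calls. Some regularity is also needed, since selection is otherwise intractable for first-order methods; see \cite{ZCXZ}. The usual assumption is a H\"older error bound of order $p\ge1$. Under such a bound, Barros et al.\ \cite{BGBS} prove the rate $k^{-1/(4p-2)}$ for Halpern iterations driven by projection-type operators. Gap estimates for hierarchical variational inequalities are given in \cite{DMSS}. For \eqref{P}, the best exponent known to us is $1/(2p)$. It comes from the standard estimate for the Tikhonov curve, recalled in Remark \ref{rem:tik}.

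System \eqref{dyn} pulls both players toward the origin with the same strength. This is not necessary, because $\Omega$ is a Cartesian product and so $x^*$ and $y^*$ can be selected separately. To find $x^*$, we pull $x$ weakly toward the origin and pull $y$ much more strongly toward an approximate dual solution. This improves the exponent, and the new exponent cannot be improved further. With the condition number $\kappa$ defined in \eqref{EB} below, our results are as follows.
\begin{itemize}
\item[(a)] We give an explicit method for \eqref{P} whose only parameter is $M$. Its outputs always converge to $z^*$, with residual and gap $o(1/k)$ after $k$ oracle calls. For every pair $(p,\kappa)$ for which the error bound holds, its error is $\mathcal O\big(R(\kappa/k)^{1/(2p-1)}\big)$, with an absolute constant.
\item[(b)] Every deterministic first-order method has an error of at least this order on some smooth bilinear problem \eqref{BP}. The two bounds agree up to an absolute constant factor.
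\item[(c)] For Lipschitz monotone equations with the same error bound, every deterministic method has worst-case error of order at least $R(\kappa/k)^{1/(2p)}$. Hence (a) cannot follow from an analysis that treats the saddle operator only as a monotone operator.
\end{itemize}

Several ingredients come from earlier work. Our subproblem solver is a variant of the method of Kovalev and Gasnikov \cite{KG}. Perturbing only one player is studied for bilinear games in \cite{Abe}, and smoothing around a solution appears in the smoothed gap of \cite{Fercoq}. The lower bounds use the classical chain and rotation technique \cite{Nem,CDHS,OX}. Shugart and Altschuler \cite{SA} separate min-max problems from variational inequalities by constant factors, for the task of solving quadratic problems. The separation in (c) concerns selection and is polynomial. What is new here is the selection scheme with its adaptive weights, its analysis, and the hard instances.

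Section 2 contains notation and preliminary results. Section 3 proves (a), and Section 4 proves (b) and (c).

\section{Preliminaries}

All norms are Euclidean, and $\mathbb B(z,r)$ is the closed ball. The letter $C$ denotes an absolute constant that may change from line to line. Put
\[
F=(\nabla_xH,-\nabla_yH),\qquad B=\partial\psi_1\times\partial\psi_2,\qquad A=F+B.
\]
Then $F$ is monotone and $M$-Lipschitz, and $A$ is maximal monotone. Moreover, $\Omega=A^{-1}(0)=\Omega_x\times\Omega_y$ with closed convex factors, so $x^*=\Proj_{\Omega_x}0$ and $y^*=\Proj_{\Omega_y}0$. An \emph{oracle call} is one evaluation of $F$ or of a resolvent of $B$. If $z=(x,y)$ and $v\in A(z)$, then
\begin{equation}\label{sub}
\cL(x,y')-\cL(x',y)\le\ip{v}{z-(x',y')},\qquad\forall (x',y')\in\operatorname{dom}\psi_1\times\operatorname{dom}\psi_2 .
\end{equation}

We exclude the trivial case $R=0$. The \emph{error bound of order $p\ge1$ with condition number $\kappa\ge1$} is
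\begin{equation}\label{EB}
\Big(\frac{\dist(z,\Omega)}{R}\Big)^p\le\kappa\,\frac{\|v\|}{MR},\qquad\forall z\in\mathbb B(z^*,2R),\ v\in A(z).
\end{equation}
By the \L{}ojasiewicz inequality, every semialgebraic problem satisfies \eqref{EB} for some $p$ and $\kappa$. Linear programs, convex quadratic programs and matrix games satisfy it with $p=1$ \cite{Rob}.

To treat all problems at once, for $k\ge1$ let $\eta(k)$ be the smallest $\eta\ge1/k$ such that
\begin{equation}\label{mod}
\dist(z,\Omega)\le\eta^2R+\eta\,\frac kM\|v\|,\qquad\forall z\in\mathbb B(z^*,2R),\ v\in A(z).
\end{equation}
This number exists and is at most $\sqrt2$.

\begin{lemma}\label{lem:mod}
We have $\eta(2k)\le\eta(k)\le2\eta(2k)$ and $\lim_{k\to\infty}\eta(k)=0$. If \eqref{EB} holds, then $\eta(k)\le(\kappa/k)^{1/(2p-1)}$.
\end{lemma}

\begin{proof}
A number admissible for $k$ is admissible for $2k$. If $\eta$ is admissible for $2k$, then $2\eta$ is admissible for $k$.

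Fix $\eta>0$. The graph of $A$ is closed and the ball is compact. Hence $\|v\|$ is bounded away from zero over all pairs in \eqref{mod} with $\dist(z,\Omega)\ge\eta^2R$. So $\eta$ is admissible for all large $k$.

Finally, let $\eta=(\kappa/k)^{1/(2p-1)}\ge1/k$. If $\dist(z,\Omega)>\eta^2R$, then \eqref{EB} gives $\dist(z,\Omega)\le\kappa\eta^{2-2p}\|v\|/M=\eta k\|v\|/M$.
\end{proof}

All computations below reduce to the anchored extragradient method \cite{YR}, in the form given in \cite{LK,COZ}. We include the short proof of the estimate that we need.

\begin{lemma}\label{lem:feg}
Let $G$ be monotone and $\Lambda$-Lipschitz. Given $\zeta_0$, set $e_0=0$ and, for $i\ge0$,
\begin{align*}
\tilde\zeta_i&=\tfrac{\zeta_0+i\zeta_i}{i+1},&
\zeta_{i+1}&=(I+B/\Lambda)^{-1}\big(\tilde\zeta_i-G(\zeta_{i+1/2})/\Lambda\big),\\
\zeta_{i+1/2}&=\tilde\zeta_i-\tfrac{i}{(i+1)\Lambda}e_i,&
e_{i+1}&=\Lambda(\tilde\zeta_i-\zeta_{i+1})+G(\zeta_{i+1})-G(\zeta_{i+1/2}).
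\end{align*}
Then $e_i\in(G+B)(\zeta_i)$ and $\|e_i\|\le2\Lambda\|\zeta_i-\zeta_0\|/i$ for all $i\ge1$.
\end{lemma}

\begin{proof}
The inclusion follows from the definition of the resolvent. Put $d_i=\zeta_i-\zeta_0$ and
$w=\Lambda(\tilde\zeta_i-\zeta_{i+1})=\frac{\Lambda}{i+1}(id_i-(i+1)d_{i+1})$.
Lipschitz continuity gives $\|e_{i+1}-w\|\le\|w-\frac{i}{i+1}e_i\|$. After squaring, this becomes
\begin{align*}
\frac{(i+1)^2\|e_{i+1}\|^2-i^2\|e_i\|^2}{2\Lambda}
&\le-\ip{(i+1)e_{i+1}-ie_i}{(i+1)d_{i+1}-id_i}\\
&=i\ip{e_i}{d_i}-(i+1)\ip{e_{i+1}}{d_{i+1}}-i(i+1)\ip{e_{i+1}-e_i}{d_{i+1}-d_i}.
\end{align*}
By monotonicity, the last term can be dropped. Thus $\frac{i^2}{2\Lambda}\|e_i\|^2+i\ip{e_i}{d_i}$ is nonincreasing. It vanishes at $i=0$, and the Cauchy--Schwarz inequality finishes the proof.
\end{proof}

\begin{lemma}\label{lem:res}
Let $k\ge1$ be an integer, $c=M/k$ and $J=(I+A/c)^{-1}$. Given $z$, one can compute with $Ck$ oracle calls a pair $(z^+,v^+)=:\mathcal R_k(z)$ such that $v^+\in A(z^+)$ and
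\[
\|z^+-Jz\|\le\tfrac1{100}\dist(z,\Omega),\qquad\|z^+-z^*\|\le2\|z-z^*\|,\qquad\|v^+\|\le2c\dist(z,\Omega).
\]
Moreover, $z^+\ne z$ if $z\notin\Omega$.
\end{lemma}

\begin{proof}
Run $800k$ steps of Lemma \ref{lem:feg} from $z$, with $G=F+c(\cdot-z)$ and $\Lambda=2M$. This gives $v^+\in A(z^+)$ such that $e:=v^+/c+z^+-z$ satisfies $\|e\|\le\|z^+-z\|/200$. In particular, $z^+=z$ forces $v^+=0$. We have $z^+=J(z+e)$, and monotonicity gives
\begin{equation}\label{firm}
\|z^+-z'\|^2+\|v^+/c\|^2\le\|z+e-z'\|^2,\qquad\forall z'\in\Omega .
\end{equation}
Hence $200\|e\|\le\|v^+\|/c+\|e\|\le\dist(z,\Omega)+2\|e\|$, and so $\|e\|\le\dist(z,\Omega)/100$. The three estimates follow from the nonexpansiveness of $J$ and \eqref{firm}.
\end{proof}

\section{Convergence rates to the minimal norm solution}

Given $z^0=(x^0,y^0)$ and weights $0<a\le b$, consider
\[
\cL(x,y)+\frac a2\|x\|^2-\frac b2\|y-y^0\|^2 .
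\]
Its unique saddle point $\bar z=(\bar x,\bar y)$ is characterized by
\begin{equation}\label{reg}
\bar v:=\big(-a\bar x,\,-b(\bar y-y^0)\big)\in A(\bar z).
\end{equation}
We first compare $\bar x$ with $x^*$. In the following estimate, the distance from $y^0$ to $y^*$ is not multiplied by the large ratio $b/a$, as it would be in an argument based on monotonicity.

\begin{lemma}\label{lem:three}
If $v^0\in A(z^0)$, then
\[
\|\bar x-x^*\|^2+\frac ba\|\bar y-y^0\|^2\le R\dist(\bar x,\Omega_x)+\frac{\|v^0\|}{a}\big(\|\bar x-x^*\|+\|z^0-z^*\|\big).
\]
\end{lemma}

\begin{proof}
Apply \eqref{sub} at $\bar z$ with test point $(x^*,y^0)$, and at $z^0$ with test point $(\bar x,y^*)$:
\begin{align*}
\cL(\bar x,y^0)-\cL(x^*,\bar y)&\le-a\ip{\bar x}{\bar x-x^*}-b\|\bar y-y^0\|^2,\\
\cL(x^0,y^*)-\cL(\bar x,y^0)&\le\|v^0\|\big(\|\bar x-x^*\|+\|z^0-z^*\|\big).
\end{align*}
The left sides add up to $\cL(x^0,y^*)-\cL(x^*,\bar y)\ge0$. Also $\ip{\bar x}{\bar x-x^*}=\|\bar x-x^*\|^2-\ip{x^*}{x^*-\bar x}$. Finally, for $x'=\Proj_{\Omega_x}\bar x$ we have $\ip{x^*}{x^*-\bar x}\le\ip{x^*}{x'-\bar x}\le R\dist(\bar x,\Omega_x)$.
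\end{proof}

A large $b$ makes $\bar x$ cheaper to compute. The next lemma follows the conjugation approach of \cite{KG}, with the acceleration scheme of \cite{MS}; see also \cite{KMZ}. We prove it because the exact dependence on the starting point matters here.

\begin{lemma}\label{lem:solve}
If $0<a\le b\le M$, then with $CM/\sqrt{ab}$ oracle calls one can compute $x^+$ such that $\|x^+-\bar x\|\le\|z^0-\bar z\|/100$.
\end{lemma}

\begin{proof}
Define the $a$-strongly convex function
\[
\Psi(x,u)=\sup_{y\in\operatorname{dom}\psi_2}\big\{\cL(x,y)+b\ip{u}{y-y^0}\big\}+\frac a2\|x\|^2+\frac b2\|u\|^2 .
\]
If $(v_1,v_2)\in A(x,y)$, then $y$ attains the supremum for $u=v_2/b$. Therefore
\begin{equation}\label{xi}
\xi:=\big(v_1+ax,\ v_2+b(y-y^0)\big)\in\partial\Psi(w),\qquad w:=(x,v_2/b).
\end{equation}
In particular, \eqref{reg} shows that $\bar w=(\bar x,y^0-\bar y)$ minimizes $\Psi$.

\emph{An inexact proximal step.} Given $\hat w=(\hat x,\hat u)$, run $\lceil36M/b\rceil$ steps of Lemma \ref{lem:feg} from $\zeta_0=(\hat x,y^0-\hat u)$, with $\Lambda=3M$ and
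\[
G(x,y)=F(x,y)+\big(ax+b(x-\hat x),\ \tfrac b2(y-y^0-\hat u)\big).
\]
We obtain $\zeta=(x,y)$ and $e=(e',e'')\in(G+B)(\zeta)$ with $\|e\|\le\frac b6\|\zeta-\zeta_0\|$. Put $(v_1,v_2)=e-(G-F)(\zeta)\in A(\zeta)$, and define $w=(x,u)$ and $\xi$ by \eqref{xi}. Direct substitution gives
\[
\xi+b(w-\hat w)=(e',2e''),\qquad \zeta-\zeta_0=\big(x-\hat x,\ 2e''/b-2(u-\hat u)\big).
\]
The second identity yields $\|e\|\le\frac b3\|w-\hat w\|+\frac13\|e\|$, that is, $2\|e\|\le b\|w-\hat w\|$. The first then yields $\|\xi+b(w-\hat w)\|\le b\|w-\hat w\|$. Equivalently,
\begin{equation}\label{hpe}
\ip{\xi}{w-\hat w}\le-\|\xi\|^2/(2b).
\end{equation}

\emph{Inertia.} Let $w_0=q_0=(x^0,0)$. For $i\ge1$, apply the step above at $\hat w_i=\frac{(i-1)w_{i-1}+2q_{i-1}}{i+1}$ to get $(w_i,\xi_i)$, and set $q_i=q_{i-1}-\frac{i}{2b}\xi_i$. Put $\mathcal E_0=0$ and $\mathcal E_i=\frac{i(i+1)}4(\Psi(w_i)-\Psi(\bar w))$. The subgradient inequality and \eqref{hpe} give
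\begin{align*}
\mathcal E_i-\mathcal E_{i-1}
&\le\tfrac{i(i-1)}4\ip{\xi_i}{w_i-w_{i-1}}+\tfrac i2\ip{\xi_i}{w_i-\bar w}
=\tfrac{i(i+1)}4\ip{\xi_i}{w_i-\hat w_i}+\tfrac i2\ip{\xi_i}{q_{i-1}-\bar w}\\
&\le-\tfrac{i^2}{8b}\|\xi_i\|^2+\tfrac i2\ip{\xi_i}{q_{i-1}-\bar w}
=\tfrac b2\big(\|q_{i-1}-\bar w\|^2-\|q_i-\bar w\|^2\big).
\end{align*}
Note that $\|q_0-\bar w\|=\|z^0-\bar z\|$. Summing and using strong convexity, we get $\|w_i-\bar w\|\le\frac2i\sqrt{b/a}\,\|z^0-\bar z\|$. Let $x^+$ be the first component of $w_i$ for $i=\lceil200\sqrt{b/a}\rceil$. The total cost is at most $C\sqrt{b/a}\cdot M/b$.
\end{proof}

The best ratio $b/a$ depends on the unknown error bound. The following method reads it off a computed residual.

\medskip
\noindent\textbf{Algorithm 1.} Set $\hat z_0=0$. For $j=0,1,2,\dots$, let $k=2^j$ and $c=M/k$, and perform the following stage.
\begin{enumerate}
\item Let $t$ be the point returned by $\mathcal R_k(0)$. Let $\tilde z_j$ be the projection of $\hat z_j$ onto $\mathbb B(t,\|t\|/32)$.
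\item Compute $(z',v')=\mathcal R_k(\tilde z_j)$ and $(z_j,v_j)=\mathcal R_k(z')$. \emph{Output} $z_j=(x_j,y_j)$.
\item Set
\[
\theta=\min\Big\{1,\ \max\Big\{\frac1k,\ \sqrt{\frac{\|v_j\|}{c\|t\|}}\Big\}\Big\},\qquad a=c\theta,\qquad b=c/\theta .
\]
\item Compute $x^+$ by Lemma \ref{lem:solve} with $z^0=z_j$. Compute $y^+$ in the same way with the players exchanged, that is, for $\min_y\max_x(-\cL)$. Set $\hat z_{j+1}=(x^+,y^+)$.
\end{enumerate}
Here $t\neq0$ by Lemma \ref{lem:res}. Also $a\le b\le M$ and $M/\sqrt{ab}=k$. So stages $0,\dots,j$ together use at most $C2^j$ oracle calls.

\begin{theorem}\label{thm:up}
For every problem \eqref{P} with $\Omega\neq\emptyset$ and every $j\geq 0$, Algorithm 1 satisfies, with $k=2^j$,
\[
\|z_j-z^*\|\le CR\,\eta(k),\qquad \|v_j\|\le\frac{CMR\,\eta(k)^2}{k},\qquad
\cL(x_j,y^*)-\cL(x^*,y_j)\le\frac{CMR^2\eta(k)^3}{k}.
\]
In particular, $z_j\to z^*$, and both the residual $v_j\in A(z_j)$ and the gap are $o(1/k)$.
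\end{theorem}

\begin{proof}
Replacing $\cL$ by $R^{-2}\cL(R\,\cdot)$ rescales the iterates and changes neither $M$ nor $\eta(\cdot)$. So we may assume $R=1$. Write $\eta_j=\eta(2^j)$, $E_j=\|\tilde z_j-z^*\|$ and $\bar\eta=10^{-5}$. Within one stage, we abbreviate $\eta=\eta_j$, $E=E_j$ and $\Delta=\|v_j\|/c$.

\emph{Step 1: localization.} Let $\bar t=J0$, so that $-c\bar t\in A(\bar t)$. Monotonicity gives $\ip{\bar t}{\bar t-z^*}\le0$. Hence $\|\bar t\|\le1$ and
\begin{equation}\label{tik}
\|\bar t-z^*\|^2\le\ip{z^*}{z^*-\bar t}\le\dist(\bar t,\Omega).
\end{equation}
By \eqref{mod}, the right side is at most $\eta^2+\eta$. Lemma \ref{lem:res} gives $\|t-\bar t\|\le1/100$, so $\|\tilde z_j\|\le2$. Using Lemma \ref{lem:res} twice more, we find that in every stage
\begin{equation}\label{crude}
E\le3,\qquad\|z'-z^*\|\le2E,\qquad\|v'\|\le2cE,\qquad\|z_j-z^*\|\le4E,\qquad\Delta\le4E.
\end{equation}
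Assume from now until the end of Step 3 that $\eta\le\bar\eta$. Then $\|t-z^*\|\le1/64$ and $1/2\le\|t\|\le2$. Thus $z^*\in\mathbb B(t,\|t\|/32)$, which gives
\begin{equation}\label{loc}
E\le\min\{\|\hat z_j-z^*\|,\ 1/8\}.
\end{equation}

\emph{Step 2: the weights.} Put $\omega=\eta+\sqrt{\eta E}\le1/12$. Lemma \ref{lem:res} and \eqref{mod} at $z'$ give
\begin{equation}\label{Delta}
\Delta\le2\dist(z',\Omega)\le2\eta^2+4\eta E\le4\omega^2 .
\end{equation}
In particular $\Delta\le\|t\|$, so $\theta=\max\{1/k,\sqrt{\Delta/\|t\|}\}$. Since $1/k\le\eta$ and $1/2\le\|t\|\le2$, we obtain
\begin{equation}\label{theta}
\theta\le3\omega,\qquad \|v_j\|/a=\Delta/\theta\le\sqrt{\Delta\|t\|}\le3\omega .
\end{equation}

\emph{Step 3: contraction.} Let $\bar z$ solve \eqref{reg} with $z^0=z_j$, and define $W\geq0$ by
\[
W^2=\|\bar x-x^*\|^2+\theta^{-2}\|\bar y-y_j\|^2 .
\]
Lemma \ref{lem:three}, \eqref{crude} and \eqref{theta} give
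\begin{equation}\label{W}
W^2\le\dist(\bar x,\Omega_x)+3\omega(W+4E).
\end{equation}
First use $\dist(\bar x,\Omega_x)\le W$. Then $W^2\le\frac54W+\frac18$, so $W\le3/2$ and $\|\bar z-z^*\|\le W+4E\le2$. We may therefore apply \eqref{mod} at $\bar z$. As
\[
\|\bar v\|/c\le\theta\|\bar x\|+\|\bar y-y_j\|/\theta\le9\omega+W,
\]
it gives $\dist(\bar x,\Omega_x)\le\dist(\bar z,\Omega)\le10\omega^2+\omega W$. Inserting this in \eqref{W}, we get $W^2\le4\omega W+10\omega^2+12\omega E$. Hence
\[
W\le8\omega+4\sqrt{\omega E}\le E/50+C\eta,
\]
where we applied Young's inequality first to $\sqrt{\omega E}$ and then to $\sqrt{\eta E}$. Since $\|z_j-\bar z\|\le4E+W$, Lemma \ref{lem:solve} gives
\[
\|x^+-x^*\|\le W+(4E+W)/100\le2E/25+C\eta .
\]
The same estimate holds for $y^+$. So there is an absolute constant $C_1$ such that
\begin{equation}\label{rec}
\|\hat z_{j+1}-z^*\|\le E_j/4+C_1\eta_j\qquad\text{whenever }\eta_j\le\bar\eta .
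\end{equation}

\emph{Step 4: induction.} We claim that $E_j\le C_2\eta_j$, where $C_2=\max\{6/\bar\eta,4C_1\}$. If $\eta_j\ge\bar\eta/2$, this follows from $E_j\le3$. This case includes $j=0$. Otherwise $\eta_{j-1}\le2\eta_j<\bar\eta$ by Lemma \ref{lem:mod}. Then \eqref{loc}, \eqref{rec} and the induction hypothesis give
\[
E_j\le(C_2/4+C_1)\eta_{j-1}\le C_2\eta_j .
\]
The bound on $\|z_j-z^*\|$ now follows from \eqref{crude}. The bound $\Delta\le C\eta_j^2$ follows from \eqref{Delta} if $\eta_j\le\bar\eta$, and from \eqref{crude} otherwise. Finally, by \eqref{sub} the gap is at most $\|v_j\|\,\|z_j-z^*\|$.
\end{proof}

If $j$ is the last stage completed within $k$ oracle calls, then $2^j\ge k/C$. Lemma \ref{lem:mod} therefore gives the following result.

\begin{corollary}\label{cor:up}
Suppose that \eqref{EB} holds. Let $z$ be the latest output of Algorithm 1 after $k\ge1$ oracle calls, with $z=0$ if there is none yet. Then
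\[
\|z-z^*\|\le CR\,(\kappa/k)^{1/(2p-1)} .
\]
\end{corollary}

\section{Optimality of the convergence rates}

For problem \eqref{BP} we allow a stronger oracle. At a query $(x,y)$ it returns $f(x)$, $g(y)$, $\nabla f(x)$, $\nabla g(y)$, $Kx$ and $K^*y$. A \emph{deterministic method} chooses each query, and its final output, as an arbitrary function of the earlier answers. It may know $M$, $R$, $p$, $\kappa$ and the dimensions.

We first construct the hard problem. Fix an integer $N$ and $\delta\in(0,1/2]$ with $\delta N\ge1$, and set
\begin{equation}\label{par}
\beta=\frac{\delta}{\sqrt N},\qquad\lambda=2\delta\sqrt N,\qquad h_0=\sqrt{1-\delta^2},\qquad u^*=(\beta,\dots,\beta)\in\R^N .
\end{equation}
Also set $\sigma=(\delta N)^{-1/2}\le1$ and $\tau=\sigma\delta^2$. The variables are $x=(h,u,s)\in\R\times\R^N\times\R^N$ and $y\in\R^N$. Define
\begin{gather*}
(Du)_1=\sqrt\sigma\,u_1,\qquad(Du)_i=u_i-u_{i-1}\quad(i\ge2),\qquad Kx=Du+\sigma s,\\
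\varphi(s)=\lambda\sigma\max_i\big((D^{-1}s)_i\big)_+ .
\end{gather*}
Here $(D^{-1}s)_i=s_1/\sqrt\sigma+s_2+\dots+s_i$. Since $1/\sigma\le N$, the convex function $\varphi$ is Lipschitz with constant $\lambda\sigma\sqrt{2N}\le3/\sigma$. Moreover,
\begin{equation}\label{phi}
Kx=Du^*\quad\Longrightarrow\quad\varphi(s)=\lambda\max_i(\beta-u_i)_+ .
\end{equation}
Consider the closed convex sets
\begin{align*}
S_1&=\{x:h\ge h_0+\varphi(s)\},& S_2&=\{x:h\ge h_0,\ u\ge0\},\\
S_3&=\{x:\|(u,s)\|\le2\delta\},& S_4&=\{y:\|y\|\le\delta\},
\end{align*}
and let $d_l$ be the distance to $S_l$. Let $\chi(t)=t^2/2$ for $t\le\tau$ and $\chi(t)=\tau t-\tau^2/2$ for $t>\tau$. Put
\begin{equation}\label{hard}
f(x)=\chi(d_1(x))+\tfrac12d_2(x)^2+\tfrac12d_3(x)^2,\qquad g(y)=\ip{Du^*}{y}+\tfrac12d_4(y)^2 .
\end{equation}
Each of the four distance terms is a Moreau envelope, the first being that of $\tau d_1$. So each is convex with a $1$-Lipschitz gradient. As $\|K\|\le3$, this is a problem of the form \eqref{BP} with $M=6$.

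An error bound of order $p>1$ has to be verified at every distance from $\Omega$. The three estimates below will cover distances smaller than $\delta^2$, between $\delta^2$ and $\delta$, and larger than $\delta$, up to constant factors.

\begin{lemma}\label{lem:hard}
The minimal norm solution of this problem is $x^*=(h_0,u^*,0)$, $y^*=0$, so $R=1$. There is an absolute constant $C_0\ge1$ such that, for every $z$ and $r=\|F(z)\|$,
\begin{equation}\label{scales}
\dist(z,\Omega)\le C_0\min\Big\{\frac r{\sigma^2},\ \delta^2+\frac r\sigma,\ \delta+r\Big\}.
\end{equation}
\end{lemma}

\begin{proof}
Let $S=\{x\in S_1\cap S_2\cap S_3:Kx=Du^*\}$. Then $x^*\in S$ and $S\times\{0\}\subseteq\Omega$. For $x\in S$, \eqref{phi} and $h_0\ge1/2$ give
\begin{equation}\label{minnorm}
\ip{x^*}{x-x^*}=h_0(h-h_0)+\beta\sum_i(u_i-\beta)\ge\Big(\frac\lambda2-\beta N\Big)\max_i(\beta-u_i)_+=0 .
\end{equation}
Thus $x^*=\Proj_S0$. It suffices to prove \eqref{scales} for $\rho:=\dist(z,S\times\{0\})$, because the case $r=0$ then gives $\Omega=S\times\{0\}$.

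Let $n_l$ be the gradient of the $l$-th distance term in \eqref{hard}. It is a nonnegative multiple of the point minus its projection onto $S_l$. Its norm is $\min\{d_1,\tau\}$ for $l=1$ and $d_l$ otherwise. We have
\[
F(z)=\big(n_1+n_2+n_3+K^*y,\ \ n_4+Du^*-Kx\big).
\]
Consequently, for $z'=(x',0)$ with $x'\in S$,
\begin{equation}\label{test}
\sum_{l=1}^3\ip{n_l}{x-x'}+\ip{n_4}{y}=\ip{F(z)}{z-z'}\le r\|z-z'\| .
\end{equation}
The $l$-th term on the left is at least $\|n_l\|d_l$. Taking the nearest $z'$, we get
\begin{equation}\label{small}
\min\{d_1,\tau\}\le\sqrt{r\rho},\qquad d_2\le\sqrt{r\rho}.
\end{equation}
The $h$-component of $n_1$ is nonpositive, that of $n_2$ is $-(h_0-h)_+$, and those of $n_3$ and $K^*y$ vanish. Hence $(h_0-h)_+\le r$.

\emph{Step 1: the third bound.} Take $x'=(\max\{h,h_0\},u^*,0)$ in \eqref{test}, and put $e=d_3+d_4$. Then $\|z-z'\|\le r+4\delta+e$. Also $\ip{n_3}{x-x'}\ge d_3(d_3+\delta)$ and $\ip{n_4}{y}=d_4(d_4+\delta)$. Thus
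\[
e(e/2+\delta)\le r(r+4\delta+e),
\]
which forces $e\le4r$. This proves $\rho\le4\delta+5r$. The $y$-component and the $s$-component of $F(z)$ now give
\begin{equation}\label{ys}
\|Kx-Du^*\|\le5r,\qquad\sigma\|y\|\le5r+\min\{d_1,\tau\}.
\end{equation}

\emph{Step 2: moving $x$ into $S$.} Let $\tilde s=D(u^*-u)/\sigma$. By \eqref{ys}, $\|\tilde s-s\|\le5r/\sigma$. Next define
\[
w_i=\max_j\,(-u_j)_+\exp(-\sigma|i-j|).
\]
Then $w\ge0$, $u+w\ge0$, $w_1\le d_2$ and $|w_i-w_{i-1}|\le2\sigma w_i$. Since $\sum_{l\in\mathbb Z}\exp(-2\sigma|l|)\le2/\sigma$, we get
\[
\|w\|^2\le2d_2^2/\sigma,\qquad\|Dw\|^2/\sigma^2\le d_2^2/\sigma+4\|w\|^2\le9d_2^2/\sigma .
\]
So the pair $(u+w,\ \tilde s-Dw/\sigma)$ satisfies the linear constraint and has nonnegative first part. Its distance from $(u,s)$ is at most $Q:=5r/\sigma+4d_2/\sqrt\sigma$.

The norm of this pair is at most $2\delta+\gamma$, where $\gamma=d_3+Q$. Move it toward $(u^*,0)$ by the fraction $\gamma/(\delta+\gamma)$ of the segment, and call the result $(u',s')$. This move has length at most $3\gamma$, and $\|(u',s')\|\le2\delta$. With $h'=\max\{h,h_0+\varphi(s')\}$, we have $(h',u',s')\in S$ and
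\begin{equation}\label{us}
\|(u',s')-(u,s)\|\le Q+3\gamma\le32r/\sigma+16d_2/\sqrt\sigma .
\end{equation}
By \eqref{phi}, $\varphi(s')\le\lambda\beta=2\delta^2$. Neither adding $w$ nor moving toward $(u^*,0)$ increases $\varphi$, so also $\varphi(s')\le\varphi(\tilde s)\le\varphi(s)+15r/\sigma^2$. The function $h_0+\varphi(s)-h$ is $(4/\sigma)$-Lipschitz and nonpositive on $S_1$. Therefore
\begin{equation}\label{hh}
h'-h\le\min\{r+2\delta^2,\ 4d_1/\sigma+15r/\sigma^2\}.
\end{equation}

\emph{Step 3: the first two bounds.} Add \eqref{us}, \eqref{hh} and the bound on $\|y\|$ from \eqref{ys}. By \eqref{small}, $16d_2/\sqrt\sigma\le\rho/2+128r/\sigma$. Recalling that $\delta^2=\tau/\sigma$, we obtain
\[
\rho\le C\Big(\frac r\sigma+\min\Big\{\delta^2,\ \frac{d_1}\sigma+\frac r{\sigma^2}\Big\}\Big).
\]
This contains the second bound in \eqref{scales}. By \eqref{small}, the minimum is at most $\sqrt{r\rho}/\sigma+r/\sigma^2$. Young's inequality then gives $\rho\le Cr/\sigma^2$.
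\end{proof}

\begin{theorem}\label{thm:low}
Let $M,R>0$, $p\ge1$ and $\kappa\ge6C_02^p$, and let $k\ge\kappa$ be an integer. For every deterministic method making $k$ oracle calls, there is a smooth bilinear problem \eqref{BP} with $n=m=5k+2$, an $M$-Lipschitz gradient and $\|z^*\|=R$, which satisfies \eqref{EB} and on which the output $z$ obeys
\[
\|z-z^*\|\ge\frac{R}{34C_0}\Big(\frac\kappa k\Big)^{1/(2p-1)} .
\]
\end{theorem}

\begin{proof}
By scaling, assume $M=6$ and $R=1$. Put
\[
\varepsilon=(\kappa/k)^{1/(2p-1)}\le1,\qquad\delta=\frac{\varepsilon}{24C_0},\qquad N=2k,\qquad\kappa'=\frac{\kappa}{12C_0}\ge1 .
\]
Then $\sigma^{-2}=\delta N=\kappa'\varepsilon^{2-2p}\ge1$, so the construction applies. Also $\sigma^{-1}\le\kappa'\varepsilon^{1-p}$.

\emph{The error bound.} Let $\rho=\dist(z,\Omega)\le2$. We must show $\rho^p\le\kappa r/6$. We use the three bounds in \eqref{scales} in turn.
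\begin{itemize}
\item If $\rho\le\varepsilon^2$, then $\rho^p\le\varepsilon^{2p-2}C_0r/\sigma^2=\kappa r/12$.
\item If $\varepsilon^2<\rho\le\varepsilon$, then $C_0\delta^2\le\rho/2$. So $\rho\le2C_0r/\sigma$ and $\rho^p\le2C_0\kappa'r=\kappa r/6$.
\item If $\varepsilon<\rho\le2$, then $C_0\delta\le\rho/2$. So $\rho\le2C_0r$ and $\rho^p\le2^pC_0r\le\kappa r/6$.
\end{itemize}

\emph{The chain property.} Let $\Pi_i$ set to zero all coordinates $u_j,s_j,y_j$ with $j>i$. Say that a vector has \emph{level} $i$ if $\Pi_i$ fixes it. Since $\varphi(\Pi_is)\le\varphi(s)$, each $S_l$ is mapped into itself by $\Pi_i$. By uniqueness of the nearest point, the projection onto $S_l$ of a vector of level $i$ has level $i$. As $D$ is bidiagonal and $Du^*$ has level $1$, all vectors returned at a query of level $i$ have level $i+1$.

\emph{Rotation.} Let $U:\R^{1+2N}\to\R^n$ and $V:\R^N\to\R^m$ be linear isometries. The problem with data $f\circ U^*$, $g\circ V^*$ and $VKU^*$ has minimal norm solution $(Ux^*,0)$. Its residual norm and its distance to the solution set at $(x,y)$ equal those of the original problem at $(U^*x,V^*y)$. So it satisfies \eqref{EB} with the same constants.

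We choose the columns of $U$ and $V$ while the method runs. Fix the column for $h$ in advance. After the $i$-th query is made, choose the columns for $u_i,s_i,y_i$ so that all columns of each matrix are orthonormal and the new ones are orthogonal to the first $i$ queries. After the output is given, choose the remaining columns orthogonal to all queries and to the output. The dimension $5k+2$ suffices for this.

In the original coordinates, the $i$-th query has level $i-1$. Hence its answer depends only on columns that are already chosen, and all answers are consistent with the final $U$ and $V$. The output has level $k$, so its error is at least $\beta\sqrt{N-k}=\delta/\sqrt2\ge\varepsilon/(34C_0)$.
\end{proof}

\begin{remark}
The restriction on $\kappa$ excludes only an absolute constant factor. Indeed, $\dist(-z^*,\Omega)=2R$ and $\|F(-z^*)\|\le2MR$ for every smooth problem, so \eqref{EB} forces $\kappa\ge2^{p-1}$.
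\end{remark}

Combining Corollary \ref{cor:up} with Theorem \ref{thm:low} determines the complexity.

\begin{corollary}
Let $p\ge1$ and $\kappa\ge6C_02^p$, and let $\varepsilon>0$ be smaller than a suitable absolute constant. The number of oracle calls that deterministic methods need in order to guarantee $\|z-z^*\|\le\varepsilon R$ under \eqref{EB}, in all dimensions, is $\Theta(\kappa\,\varepsilon^{-(2p-1)})$. This holds both for \eqref{P} and for \eqref{BP}, with constants depending only on $p$.
\end{corollary}

We finally show that the saddle structure is needed for this rate. For a monotone equation $G(z)=0$, we read \eqref{EB} with $A=G$ and $\Omega=G^{-1}(0)$.

\begin{theorem}\label{thm:mon}
Let $M,R>0$, $p\ge1$ and $\kappa\ge6\cdot2^p$, and let $k\ge\kappa$ be an integer. For every deterministic method making $k$ operator evaluations, there is a monotone $M$-Lipschitz operator $G$ on $\R^{3k+2}$ with $\|z^*\|=R$, which satisfies \eqref{EB} and on which the output $z$ obeys
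\[
\|z-z^*\|\ge\frac R{13}\Big(\frac\kappa k\Big)^{1/(2p)} .
\]
\end{theorem}

\begin{proof}
Assume $M=3$ and $R=1$. Put $\varepsilon=(\kappa/k)^{1/(2p)}$, $\delta=\varepsilon/9$ and $N=2k$, and use \eqref{par}. Then $\lambda^2=\frac8{81}\kappa\varepsilon^{2-2p}\ge1$. For $z=(h,u)\in\R\times\R^N$, define
\[
\ell_0=(h-h_0)/\lambda,\qquad\ell_i=\beta-u_i\quad(i\ge1),\qquad m_i=\max\{\ell_0,\dots,\ell_i\}.
\]
For $i=1,\dots,N$ in turn, replace the entries in positions $0$ and $i$ by their maximum and their minimum, respectively. Each replacement is nonexpansive, and hence so is their composition $T$. Thus
\[
\ell-T\ell=(m_0-m_N,\ m_1-m_0,\ \dots,\ m_N-m_{N-1})
\]
is monotone and $2$-Lipschitz in $\ell$. Let $P=\operatorname{diag}(1/\lambda,-1,\dots,-1)$ be the linear part of $z\mapsto\ell$, and let $Z=[h_0,\infty)\times[0,\beta]^N$. The operator
\[
G(z)=P(\ell-T\ell)+z-\Proj_Zz
\]
is monotone and $3$-Lipschitz. Both $P(\ell-T\ell)$ and $z-\Proj_Zz$ vanish on
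\[
S=\{z\in Z:m_N=m_0\}=\{z\in Z:h\ge h_0+\lambda\max_i(\beta-u_i)\}.
\]

Let $r=\|G(z)\|$ and $\rho=\dist(z,S)$. The $h$-component of $G$ gives $m_N-m_0\le\lambda r$. Pairing $G(z)$ with $z-\Proj_Sz$ gives $\dist(z,Z)^2\le r\rho$. From $\Proj_Zz$, we reach $S$ by increasing $h$ by at most $\lambda\min\{m_N-m_0,\beta\}$. Hence $\rho\le\sqrt{r\rho}+\min\{\lambda^2r,2\delta^2\}$, and so
\[
\rho\le\min\{3\lambda^2r,\ r+4\delta^2\}.
\]
In particular $\Omega=S$, and $z^*=(h_0,u^*)$ as in \eqref{minnorm}. If $\rho\le\varepsilon^2$, then $\rho^p\le3\lambda^2\varepsilon^{2p-2}r\le\kappa r/3$. If $\varepsilon^2<\rho\le2$, then $\rho\le2r$ and $\rho^p\le2^pr\le\kappa r/3$. This proves \eqref{EB}.

If $u_j=0$ for all $j>i$, then $m_j=m_{i+1}$ for all $j>i$. So $G$ maps vectors of level $i$ to vectors of level $i+1$. The rotation argument of Theorem \ref{thm:low}, applied to $UG(U^*\cdot)$, gives an error of at least $\delta/\sqrt2\ge\varepsilon/13$.
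\end{proof}

\begin{remark}\label{rem:tik}
The exponent $1/(2p)$ is the one delivered by equal regularization of all variables. Indeed, \eqref{tik} and \eqref{EB} show that the zero $\bar t$ of $A+(M/k)I$ satisfies $\|\bar t-z^*\|\le R(\kappa/k)^{1/(2p)}$. Restarting Lemma \ref{lem:feg} on this strongly monotone operator halves the distance to $\bar t$ every $Ck$ calls. Thus Theorem \ref{thm:mon} is sharp up to at most a logarithmic factor.
\end{remark}

\section{Conclusion}

Under an error bound of order $p$, computing the minimal norm solution of a convex-concave saddle point problem to relative accuracy $\varepsilon$ takes $\Theta(\kappa\varepsilon^{-(2p-1)})$ first-order oracle calls. Smooth bilinear problems are already the hardest ones, and a single method is optimal for all $p$ and $\kappa$. General monotone equations cost a further factor of order $1/\varepsilon$. The saving comes from giving the two players different Tikhonov weights and different centers.

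The absolute constants in Algorithm 1 were chosen to keep the proofs short, and its practical performance has not been tested. As usual, the lower bounds use problems whose dimension grows with $k$, and they are proved for deterministic methods only. It remains to decide whether randomization helps, and whether a system of the form \eqref{dyn} with unequal weights and a moving center leads to an optimal single-loop method.

\end{document}
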